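\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ut}{\underline{t}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\seeproof}{\noindent\textit{Proof.} Given in Appendix~\ref{app:proofs}. $\square$\medskip}

\title{The Selection Problem for Hamilton--Jacobi Networks:\\ Global Convergence by Condensation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

% ============================================================
\begin{abstract}
In this paper, the training of a wide log-sum-exp layer is analyzed with every weight and bias free to move. Such a layer encodes a solution of a viscous Hamilton--Jacobi equation for any weights, and which solution gradient descent arrives at has been left open. For any distinct inputs of equal norm, any labels and any viscosity, gradient descent from a Gaussian initialization is shown to drive the loss to zero at all sufficiently large widths $N$, with no noise, regularization or convergence hypothesis. In the infinite-width limit the loss is $O(\log t/t)$, however close together the inputs are. The two standard descriptions of wide networks, the kernel linearization and the mean-field Wasserstein flow, are both shown to fail. At time $0^+$ every training output jumps to the maximum of its initial value and its label, and the jump is carried by a vanishing fraction of the neurons. For a softmax layer with trainable values, the limiting law of the neurons does not move at all. For nearly orthogonal inputs with labels above the initial output, the selected solution is found in closed form: one neuron per example becomes a point source, and the trained network is the heat flow of these sources over a time of order $1/\log N$. Such a network interpolates polynomially many random samples and still returns its initial prediction at a fresh input.
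\end{abstract}

% ============================================================
\section{Introduction}

\begin{center}
\textit{Which equation does training choose?}
\end{center}

The log-sum-exp layer
\begin{equation}
  f(x)=\varepsilon\log\frac1N\sum_{j=1}^N\exp\bigl((W_j\cdot x+b_j)/\varepsilon\bigr)
  \label{eq:layer}
\end{equation}
is, up to sign and a quadratic term, a Hopf--Cole solution of $\partial_\tau u+|\nabla u|^2=\varepsilon\Delta u$, with one atom of the initial datum for each neuron \citep{darbon2020}. \citet{minoza2026} build on this identity to describe training as a search among initial-value problems. The identity holds for all weights, so it does not say where the search ends. They call this the \emph{selection problem} and list it first among the questions their theory leaves open. Two partial answers are offered there: a kernel linearization with the $W_j$ frozen (their Proposition~D.3), and a Wasserstein gradient flow at infinite width (their Proposition~D.1, after \citealp{mei2018}). Neither shows that the full nonlinear dynamics fits the data.

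It is shown here that it does, by a mechanism that neither description contains. A neuron moves at a speed proportional to its softmax weight, so a neuron that is pulled upward accelerates. Under a Gaussian initialization of a very wide layer, some neurons escape before a typical neuron has moved, and they acquire a macroscopic share of the softmax weight. This event will be called \emph{condensation}. It invalidates the mean-field limit. Because gradient descent has only finite energy to spend on escaping neurons, it also imposes a one-sided constraint on the history of each residual, and that constraint forces the loss to zero.

\paragraph{Contributions.}
Existing global convergence theorems in the mean-field scaling typically assume that the flow converges \citep{chizat2018,petit2026}, add noise \citep{mei2018}, or require linearly independent inputs \citep{chen2022}. They also impose growth conditions that exponential features violate. The following results use none of these assumptions:
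\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item Gradient descent on \eqref{eq:layer}, with a step size independent of the width, converges to zero loss for arbitrary labels on any finite set of normalized inputs, with an explicit rate at infinite width (Theorem~\ref{thm:global}).
\item At infinite width the training outputs are discontinuous at time zero. The jump is the tropical sum, that is, the maximum, of the initial output and the label (Theorem~\ref{thm:shock}).
\item For a softmax layer with trainable keys, biases and values, the infinite-width law of the neurons is constant in time, for all normalized inputs and all labels (Theorem~\ref{thm:attention}).
\item For nearly orthogonal inputs with labels above the initial output, the selected initial datum is computed explicitly (Theorem~\ref{thm:selection}). It memorizes the sample and does not generalize (Corollary~\ref{cor:nolearn}).
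\end{enumerate}
The first three rest on a single statement about particles driven by arbitrary bounded controls (Theorem~\ref{thm:constraint}).

\paragraph{Notation.}
Examples are indexed by $i,k\le n$ and neurons by $j\le N$. Averages over neurons are written $\av{\phi_j}=N^{-1}\sum_j\phi_j$, and $\pi_j(x)$ is the softmax weight of neuron $j$ at $x$. Training time is $t$ and PDE time is $\tau$. The constants $c,C>0$ do not depend on $N$, and $o_P(1)$ denotes a quantity that tends to zero in probability.

% ============================================================
\section{Background}
\label{sec:background}

\paragraph{Units.}
Let the inputs have a common norm $R>0$, as they do after layer normalization without an affine map. Set $\kappa=\sqrt{1+R^2}$, $\xi(x)=(x,1)/\kappa$, $\xi_i=\xi(x_i)$ and $\theta_j=\kappa(W_j,b_j)/\varepsilon$. The $\xi_i$ are unit vectors in $\R^{d+1}$. With outputs and labels measured in units of $\varepsilon$,
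\[
  f(x)=\log\av{e^{\theta_j\cdot\xi(x)}},\qquad Z_i=e^{f(x_i)},\qquad r_i=f(x_i)-y_i,\qquad L=\tfrac12\sum_i r_i^2 .
\]
A gradient step of size $\eta$ in $(W,b)$ for the original squared loss is a step of size $h=\kappa^2\eta$ in $\theta$ for $L$. Every viscosity $\varepsilon>0$ is therefore covered.

\begin{assumption}[Data, initialization and step size]
\label{ass:main}
The inputs $x_1,\dots,x_n\in\R^d$ are distinct and have norm $R$. The labels $y_i\in\R$ are arbitrary. The network of width $N$ starts from the first $N$ terms of an i.i.d.\ sequence $\theta_j(0)$ with nondegenerate Gaussian law $\rho$. Write
\[
  Z_i^0=\int e^{\theta\cdot\xi_i}\,d\rho,\qquad f_i^0=\log Z_i^0,\qquad L_0=\tfrac12\sum_i(f_i^0-y_i)^2 .
\]
The step size satisfies $0\le h\le(2n+4\sqrt{2nL_0})^{-1}$.
\end{assumption}

\paragraph{Gradient Descent in Mean-Field Time.}
Each step is given duration $h/N$, and the parameters are interpolated linearly. Let $\ut$ be the last step time not exceeding $t$. The quantities $f,Z_i,r_i,L$ at time $t$ are evaluated at $\theta(\ut)$. The value $h=0$ stands for the gradient flow $\dot\theta_j=-N\nabla_{\theta_j}L$, with $\ut=t$. In both cases
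\begin{equation}
  \dot\theta_j(t)=\sum_i a_i(t)\,e^{\theta_j(\ut)\cdot\xi_i}\,\xi_i,\qquad a_i=-\frac{r_i}{Z_i}.
  \label{eq:dyn}
\end{equation}
The \emph{accumulated pull} of example $i$ is $U_i(t)=\int_0^ta_i$, and the \emph{dissipation} is $D=\av{|\dot\theta_j|^2}$. The usual descent lemma takes the following form.

\begin{lemma}[Energy]
\label{lem:energy}
Suppose $h(n+2\sqrt{2nL(0)})\le1$, which under Assumption~\ref{ass:main} holds almost surely for large $N$. Then $L$ is nonincreasing, one step moves the parameter vector by at most $1$, and for all $s\ge0$ (with $0/0=0$)
\begin{equation}
  \int_s^\infty D\,dt\le2L(s),\qquad \int_s^\infty\frac{D}{\sqrt L}\,dt\le4\sqrt{L(s)} .
  \label{eq:energy}
\end{equation}
\end{lemma}
\seeproof

\paragraph{The Mean-Field Prediction.}
Passing formally to $N=\infty$ in \eqref{eq:dyn} gives the Wasserstein gradient flow
\begin{equation}
  \partial_t\rho_t+\operatorname{div}\Bigl(\rho_t\sum_ia_i\,e^{\theta\cdot\xi_i}\xi_i\Bigr)=0,\qquad Z_i=\int e^{\theta\cdot\xi_i}\,d\rho_t .
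  \label{eq:mf}
\end{equation}
The second equation presumes that no part of $Z_i$ is carried by a vanishing fraction of the neurons.

% ============================================================
\section{A Constraint from Finite Energy}
\label{sec:constraint}

The main tool ignores how the coefficients in \eqref{eq:dyn} are produced and treats them as arbitrary controls. An extra coordinate $v$ is included so that trainable values are covered as well.

\begin{theorem}[Finite energy forbids a net pull]
\label{thm:constraint}
Let $x_1,\dots,x_n$ be distinct and of norm $R$. For each $N$, let $X_j=(\theta_j,v_j)\in\R^{d+1}\times\R$, $j\le N$, satisfy on $[0,T]$
\[
  \dot X_j(t)=\nabla P^N_t\bigl(X_j(\ut)\bigr),\qquad
  P^N_t(\theta,v)=\sum_i\bigl(a_i^N(t)+p_i^N(t)\,v\bigr)e^{\theta\cdot\xi_i},
\]
with measurable controls $a^N,p^N$. Suppose that the empirical law of the $X_j(0)$ converges weakly to a nondegenerate Gaussian, and that the controls and the energies $\int_0^T\av{|\dot X_j|^2}dt$ are bounded uniformly in $N$. Then every weak-$*$ limit point $(a,p)$ of the controls satisfies, for all $i$,
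\[
  p_i=0\ \text{ a.e.},\qquad \int_0^ta_i(s)\,ds\le0\ \text{ for all }t\le T .
\]
\end{theorem}
\seeproof

No regularity in time is assumed. This matters because condensed neurons can change the residuals $N$ times faster than a typical neuron moves, so a chosen neuron cannot easily be followed forward until it escapes. The proof runs backward instead. If the conclusion fails, then at a set of times of positive measure, trajectories that end with $e^{\theta\cdot\xi_i}\approx1/\sigma$ can be traced back to time zero without interference from the other examples. Liouville's formula shows that a fraction at least $\sigma^{3/2}$ of the neurons follow such trajectories. Their speed is about $1/\sigma$, so the energy is unbounded as $\sigma\to0$.

Applied to \eqref{eq:dyn}, with $p^N=0$ and auxiliary Gaussian $v_j$, the theorem gives almost surely
\begin{equation}
  \limsup_{N\to\infty}U_i(t)\le0\qquad\text{for all $i$ and all }t\ge0 .
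  \label{eq:pull}
\end{equation}

% ============================================================
\section{Global Convergence}
\label{sec:global}

\begin{theorem}[Gradient descent converges to zero loss]
\label{thm:global}
Under Assumption~\ref{ass:main}, the following hold almost surely.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item For every $T>0$,
\[
  \limsup_{N\to\infty}L(T)\le\frac{L_0+\tfrac12\kappa^2\,(1+\sqrt{2L_0})^2\log(1+T)}{T}.
\]
\item For every sufficiently large $N$, $L(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\seeproof

The number of examples may exceed the dimension by any amount, and the rate involves neither a kernel eigenvalue nor the separation of the inputs. Training is not lazy: if some $y_i<f_i^0$, then $Z_i$ can fall to $e^{y_i}$ only if a positive fraction of the neurons move a distance of order one. Nor is the landscape benign.

\begin{proposition}[Bad basins at every width]
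\label{prop:bad}
There are eight labeled points on the unit circle and $c>0$ such that, for every $N$, gradient flow keeps $L\ge c$ forever from a nonempty open set of initializations.
\end{proposition}
\seeproof

% ============================================================
\section{The Initial Shock}
\label{sec:shock}

\paragraph{A Tropical Jump.}
Outputs that are too low are corrected instantly, and outputs that are too high are not.

\begin{theorem}[Instantaneous condensation]
\label{thm:shock}
Under Assumption~\ref{ass:main}, the following hold almost surely.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item There is a constant $C$ such that, for all $t\in(0,1]$,
\[
  \limsup_{N\to\infty}\ \frac1t\int_0^t\sum_i\bigl(f(x_i)-\max\{f_i^0,y_i\}\bigr)^2ds\le Ct .
\]
\item Suppose $y_i\ge f_i^0$ for all $i$. Then $L(t)\to0$ as $N\to\infty$ for every $t>0$, and
\[
  \sup_{t\ge0}\ \av{|\theta_j(t)-\theta_j(0)|^2}\longrightarrow0 .
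\]
For large $N$ the parameters converge to an interpolant, in which a set of $o(N)$ neurons holds softmax weight $1-e^{f_i^0-y_i}+o(1)$ at each $x_i$.
\end{enumerate}
\end{theorem}
\seeproof

Suppose $L_0>0$ in case (ii). The law of the neurons then converges to the constant curve $\rho_t\equiv\rho$, although $\rho$ is not a stationary point of \eqref{eq:mf}. The mean-field description is therefore false for this layer under Gaussian initialization. The kernel description fails too: by Cauchy--Schwarz, the linearization at $\theta(0)$ assigns an output change of $o(1)$ to a displacement that in fact fits every label.

\paragraph{Softmax with Trainable Values.}
Give each neuron a value $v_j$ and consider the attention readout
\begin{equation}
  F(x)=\sum_j\pi_j(x)\,v_j,\qquad \pi_j(x)=\frac{e^{\theta_j\cdot\xi(x)}}{\sum_le^{\theta_l\cdot\xi(x)}} .
  \label{eq:attn}
\end{equation}
This is a memory layer with learned keys, biases and values, or equivalently a softmax-gated mixture of constant experts. Residuals of either sign can now cause condensation, and no condition on the labels is needed.

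\begin{theorem}[The infinite-width law is frozen]
\label{thm:attention}
Let the inputs be distinct and of norm $R$, and let the labels be arbitrary. Let $X_j=(\theta_j,v_j)$ start i.i.d.\ from a nondegenerate Gaussian and follow the gradient flow of $\frac N2\sum_i(F(x_i)-y_i)^2$. Let $\Pi_i(t)$ be the total softmax weight at $x_i$ of the neurons with $|X_j(t)-X_j(0)|\le1$. Almost surely, for every $T$, as $N\to\infty$,
\[
  \Bigl\langle\sup_{t\le T}|X_j(t)-X_j(0)|\Bigr\rangle\to0,\qquad
  \int_0^T\sum_i\bigl(F(x_i)-y_i\bigr)^2\,\Pi_i\,dt\to0 .
\]
\end{theorem}
\seeproof

Outside a set of times of vanishing measure, each example is thus either already fitted or attends almost entirely to the $o(N)$ neurons that have moved.

% ============================================================
\section{The Selected Initial Datum}
\label{sec:selection}

\paragraph{One Neuron per Example.}
For nearly orthogonal inputs, the condensate in the layer \eqref{eq:layer} can be identified. Let $j(i)=\arg\max_j\theta_j(0)\cdot\xi_i$. This is the neuron that the tropical network, with $\max$ in place of log-sum-exp, selects at $x_i$ before training.

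\begin{theorem}[Closed form of the trained network]
\label{thm:selection}
Fix $\beta>0$ and $y_+\ge y_->\beta^2/2$. In Assumption~\ref{ass:main}, take $\rho=\mathcal N(0,\beta^2I)$, so that $f_i^0=\beta^2/2$, and take $y_i\in[y_-,y_+]$. Let $d,R,n,h$ and the data depend on $N$, subject to
\begin{equation}
  \log n=o\bigl(\sqrt{\log N}\bigr),\qquad \max_{i\ne k}|\xi_i\cdot\xi_k|=o\bigl(1/\sqrt{\log N}\bigr).
  \label{eq:incoherent}
\end{equation}
With probability tending to one, the $j(i)$ are distinct, training converges to an interpolant, and, uniformly in $i$,
\[
  \theta_{j(i)}(\infty)-\theta_{j(i)}(0)=\bigl(\log N+O(\sqrt{\log N})\bigr)\,\xi_i+o(1).
\]
Every other neuron moves by $O(\sqrt{\log N})$, and all but $N^{1/5}$ move by $o(1)$. At any $x$ of norm $R$ chosen independently of the initialization, the trained network satisfies
\begin{equation}
  e^{f(x)}=e^{\beta^2/2}+\sum_i\bigl(e^{y_i}-e^{\beta^2/2}\bigr)\,N^{-|x-x_i|^2/(2\kappa^2)}+o_P(1).
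  \label{eq:closed}
\end{equation}
\end{theorem}
\seeproof

Lowering all initial biases by a constant is equivalent to raising all labels, so the label condition can be arranged for any bounded labels.

\paragraph{The Hamilton--Jacobi Reading.}
Restore the viscosity and put $\tau_N=\kappa^2/(2\varepsilon\log N)$. Then
\[
  N^{-|x-x_i|^2/(2\kappa^2)}=\exp\bigl(-|x-x_i|^2/(4\varepsilon\tau_N)\bigr).
\]
The main term of \eqref{eq:closed} is the solution at time $\tau_N$ of the heat equation with diffusivity $\varepsilon$, started from a constant background and one point mass at each training input. On the sphere of inputs, the negative of the trained network is asymptotically the Hopf--Cole solution with this datum. \citet{minoza2026} treat the PDE time as a free gauge and read softmax weights as attributions to training examples. In the present regime, training singles out the gauge $\tau_N$ and creates the matching between neurons and examples that this reading requires.

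\paragraph{Interpolation without Generalization.}

\begin{corollary}[Excess width prevents learning]
\label{cor:nolearn}
Let $n\le d^{O(1)}$ training inputs and one test input $x$ be independent and uniform on the sphere of radius $\sqrt d$. Take labels, initialization and step size as in Theorem~\ref{thm:selection}. Let $d\to\infty$ with $\log^2d\ll\log N\ll d/\log d$. Then the training loss converges to zero with probability tending to one, while the trained network has $f(x)=\beta^2/2+o_P(1)$.
\end{corollary}

\noindent\textit{Proof.} By concentration on the sphere, all pairwise inner products among $\xi(x),\xi_1,\dots,\xi_n$ are $O(\sqrt{\log d/d})$ with probability tending to one. Hence \eqref{eq:incoherent} holds, and the sum in \eqref{eq:closed} is $O(nN^{-1/2})$. $\square$\medskip

In this regime the layer does not learn even a constant target, although a common shift of its biases would represent it at infinite width.

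% ============================================================
\section{Conclusion}

One inequality, that no example can accumulate a positive net pull, yields both the global convergence of a wide Hopf--Cole layer and the failure of its mean-field limit. For nearly orthogonal inputs with labels above the initial output, the opening question has an explicit answer. Training chooses the initial-value problem with one point source per example, built from the neuron that was already largest there, and evaluates it at a time that vanishes as the width grows.

% ============================================================
\appendix

% ============================================================
\section{Related Work}
\label{app:related}

\paragraph{Mean-field training.}
\citet{chizat2018} showed, for suitable two-layer models, that a convergent Wasserstein flow has an optimal limit, because neurons would otherwise escape. \citet{petit2026} extend this conditional statement to further activations and to multi-head attention, and prove that the mean-field limit holds under Gaussian initialization. Their features grow at most quadratically, and their attention limit sends the number of heads to infinity. Here the number of terms inside one softmax grows, and the limit fails. The idea of obtaining a contradiction from escaping neurons comes from these works. Theorem~\ref{thm:constraint} differs in that the residual need not settle down. \citet{glasgow2026} compare finite and infinite width uniformly in time, assuming a rate for the mean-field loss, and \citet{tsipory2026} obtain global convergence with injected noise.

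\paragraph{Kernel analyses.}
Following \citet{jacot2018}, \citet{cao2024} prove convergence at polynomial width for a softmax network with fixed values whose output is multiplied by the width. That factor keeps every neuron near its initialization. It is absent from \eqref{eq:layer} and \eqref{eq:attn}.

\paragraph{Polarization of softmax.}
The closest phenomenon is found by \citet{varre2026}. For a single trainable logit vector and a value matrix, they prove that gradient flow on the logistic loss makes the softmax one-hot as $t\to\infty$, with partial polarization under the squared loss. The present results concern many examples sharing the same weights, and a collapse that occurs at time $0^+$ as the width grows. Differences of reciprocal exponentials also appear in their argument. For one example, such differences are conserved by the flow \eqref{eq:dyn}, an instance of the mirror-descent reparameterizations of \citet{amid2020}. The proof of Theorem~\ref{thm:selection} uses an approximate form of this law.

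\paragraph{Other sources.}
The loss of mass to infinity at time zero resembles instantaneous gelation in coagulation equations \citep{carr1992}. It is different from the alignment of neurons at small initialization, which is also called condensation \citep{luo2021}. Laplacian identities for neuron potentials were used by \citet{panigrahy2018} to exclude local minima, and one is used below to compute a Jacobian. The choice of good times is F.~Riesz's rising-sun argument. Finiteness of critical values in o-minimal structures \citep[see][]{kurdyka1998} and path-length bounds under gradient domination \citep[see][]{oymak2019} are standard.

% ============================================================
\section{Proofs}
\label{app:proofs}

In the proofs of Theorems~\ref{thm:global}, \ref{thm:shock} and~\ref{thm:attention}, an outcome is fixed for which the initial empirical laws converge weakly and the finitely many empirical moments used below converge. Almost every outcome has these properties. For the layer \eqref{eq:layer} with fixed data, Lemma~\ref{lem:energy} then bounds $|r_i|$, $Z_i$, $1/Z_i$ and $|a_i|$ uniformly in $t$ and in large $N$, so that $|a|^2\asymp L$.

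% ------------------------------------------------------------
\subsection*{Proof of Lemma~\ref{lem:energy} (Energy)}

As a function of the full parameter vector, $f(x_i)$ has gradient and Hessian of norm at most $1$. Hence $|\nabla L|\le\sum|r_i|$ and $\|\nabla^2L\|\le n+\sum|r_i|$. Put $S=\sqrt{2nL(0)}$. A step from a point with $L\le L(0)$ has length at most $hS\le1$, and along it $\sum|r_i|\le S+nhS\le2S$. The new loss therefore satisfies $L^+\le L-\frac h2|\nabla L|^2$. The integral of $D$ over the step is $h|\nabla L|^2$. Summing over steps, and using $(L-L^+)/\sqrt L\le2(\sqrt L-\sqrt{L^+})$, gives \eqref{eq:energy}. For the flow, $D=-\dot L$. \qed

% ------------------------------------------------------------
\subsection*{Proof of Theorem~\ref{thm:constraint} (Finite Energy)}

Pass to a subsequence along which the controls converge weak-$*$ to $(a,p)$, and let $P_t$ be the limiting potential. The following stability property is used.

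\begin{quote}
(S) If the solutions of $\dot X=\nabla P_s(X)$ starting in a compact set exist on $[0,t]$, then the particles starting in that set stay within $o(1)$ of the corresponding solutions on $[0,t]$, uniformly as $N\to\infty$.
\end{quote}

Indeed, these solutions are uniformly bounded and uniformly Lipschitz. The primitives of the controls converge uniformly, so integration by parts gives $\int_0^s(\nabla P^N_{s'}-\nabla P_{s'})(X(s'))\,ds'\to0$ uniformly. Near the solutions, the fields $\nabla P^N$ are uniformly bounded and Lipschitz, and the time step tends to zero. Gronwall's inequality proves (S).

Suppose the conclusion of the theorem fails. After relabeling the examples, and replacing $(v,p)$ by $(-v,-p)$ if necessary, one of two cases holds for some $T'\le T$:
\[
  \text{(I)}\quad p\equiv0\ \text{ and }\int_0^{T'}a_1>0;\qquad\qquad
  \text{(II)}\quad \int_0^{T'}p_1>0 .
\]
Let $\zeta=a_1$ in case (I) and $\zeta=p_1$ in case (II), and define $\zeta^N$ likewise.

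\medskip\noindent\textbf{Step 1: good times.}
Choose $\delta>0$ so that $G(t)=\int_0^t\zeta-\delta t$ has $G(T')>0$. The running maximum of $G$ is Lipschitz and nonconstant, and it is locally constant wherever it differs from $G$. So $G$ equals its running maximum on a set of positive measure. This gives $t_0>0$ and a set $E\subset[t_0,T']$ of positive measure such that
\begin{equation}
  \int_s^t\zeta\ge\delta(t-s)\qquad\text{for all }t\in E\text{ and }0\le s\le t .
  \label{eq:good}
\end{equation}
In particular $\zeta\ge\delta$ almost everywhere on $E$.

\medskip\noindent\textbf{Step 2: backward trajectories.}
Write $\theta=z\xi_1+\omega$ with $\omega\perp\xi_1$. Put $m_k=e^{\theta\cdot\xi_k}$ and $\Gamma=(1+|v|)\sum_{k\ne1}m_k$. The limiting equation reads
\begin{equation}
  \dot z=(a_1+p_1v)e^z+O(\Gamma),\qquad
  \dot v=p_1e^z+O\Bigl(\frac{\Gamma}{1+|v|}\Bigr),\qquad
  \dot\omega=O(\Gamma).
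  \label{eq:coords}
\end{equation}
The inputs are distinct and of equal norm, so there is $\gamma\in(0,1]$ with $\xi_1\cdot\xi_k\le1-\gamma$ for $k\ne1$. For the same reason, $\omega_*=(x_1,-R^2)$ satisfies $\omega_*\cdot\xi_1=0$ and $\omega_*\cdot\xi_k<0$ for $k\ne1$.

The limiting initial density is at least $ce^{-C_0|X|^2}$ for some $C_0\ge1$. Fix $\mu=1/(12C_0)$. For small $\sigma>0$ put $\ell=\log(1/\sigma)$, and define
\[
  \text{(I)}\quad q=e^{-z},\quad v_*=0;\qquad\qquad
  \text{(II)}\quad q=e^{-z}/v,\quad v_*=\sqrt{2(1+\mu)\ell}.
\]
The open set
\[
  B=\bigl\{\sigma<q<2\sigma,\ \ |\omega-\ell^{1/4}\omega_*|<1,\ \ |v-v_*|<1\bigr\}
\]
has volume independent of $\sigma$. In Steps 2 and 3, asymptotic notation refers to $\sigma\to0$ and is uniform in $t\in E$ and in the point of $B$.

\emph{Claim.} For small $\sigma$ and $t\in E$, every solution with $X(t)\in B$ extends backward to $[0,t]$ and satisfies
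\begin{equation}
  q(s)\asymp\sigma+t-s,\qquad \int_0^t\Gamma=o(1),\qquad |X(0)|^2\le3\mu\ell .
  \label{eq:claim}
\end{equation}

Follow the solution backward as long as $\int_s^t\Gamma\le1/\ell$ and, in case (II), $\mu\ell\le v^2\le4\ell$. In case (I), $v$ is constant. On this interval $|\omega-\ell^{1/4}\omega_*|\le2$, and \eqref{eq:coords} gives
\[
  \text{(I)}\quad\dot q=-a_1+O(\Gamma)\,q;\qquad\qquad
  \text{(II)}\quad\dot q=-p_1-\frac{a_1}{v}-\frac{p_1}{v^2}+O(\Gamma)\,q .
\]
In both cases $\dot q=-\zeta+o(1)+O(\Gamma)q$. By variation of constants,
\[
  q(s)=(1+o(1))\,q(t)+\int_s^t\zeta+o(1)\,(t-s).
\]
Together with \eqref{eq:good} and the boundedness of $\zeta$, this yields $q(s)\asymp\sigma+t-s$.

For $k\ne1$, the bounds $-1\le\xi_1\cdot\xi_k\le1-\gamma$ and $q\le C$ now give
\begin{equation}
  m_k=e^{\omega\cdot\xi_k}\,e^{z\,\xi_1\cdot\xi_k}\le C\sqrt\ell\,e^{-c\ell^{1/4}}\,q^{\gamma-1}.
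  \label{eq:mk}
\end{equation}
Since $(t-s)^{\gamma-1}$ is integrable, $\int_s^t\Gamma\le C\ell e^{-c\ell^{1/4}}=o(1/\ell)$.

In case (II), \eqref{eq:coords} also gives
\[
  \frac{d}{ds}\Bigl(z-\frac{v^2}2\Bigr)=\frac{a_1}{vq}+O(\Gamma).
\]
The integral of the right side is $O(\sqrt\ell)$, because $\int ds/q=O(\ell)$ and $v\asymp\sqrt\ell$. Substituting $z=-\log q-\log v$ and the terminal values gives
\[
  v(s)^2=2\mu\ell-2\log q(s)+O(\sqrt\ell).
\]
As $-C\le-\log q(s)\le\ell+C$, this lies strictly between $\mu\ell$ and $4\ell$.

Neither stopping condition is therefore reached, and the solution stays in a compact set. It extends to $s=0$. There $q(0)\asymp1$, since $t\ge t_0$. Hence $z(0)=O(\log\ell)$, $|\omega(0)|=O(\ell^{1/4})$ and $v(0)^2\le2\mu\ell+O(\sqrt\ell)$. This proves the claim.

\medskip\noindent\textbf{Step 3: volume.}
Because $|\xi_k|=1$ and $P$ is affine in $v$,
\[
  \operatorname{div}\nabla P=\sum_k(a_k+p_kv)\,m_k=\dot z+O(\Gamma).
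\]
The backward flow is a diffeomorphism from $B$ onto an open set $O_t$. By Liouville's formula and \eqref{eq:claim}, its Jacobian is $\exp(z(0)-z(t)+o(1))\ge c\sigma$; in case (II) this also uses $v(0)\asymp v(t)$. The initial density on $O_t$ is at least $ce^{-3C_0\mu\ell}=c\sigma^{1/4}$. So for small $\sigma$, the set $O_t$ has initial probability at least $\sigma^{3/2}$ for every $t\in E$.

\medskip\noindent\textbf{Step 4: energy.}
Fix such a $\sigma$ and let $t\in E$. Any open set with compact closure in $O_t$ is carried by the limiting flow into a compact subset of $B$. By (S), for large $N$ all particles starting in it lie in $B$ at time $\ut$. Let $\varphi_N(t)$ be the minimum of $\sigma^{3/2}$ and the fraction of particles in $B$ at time $\ut$. Weak convergence of the initial laws then gives $\varphi_N(t)\to\sigma^{3/2}$ for each $t\in E$.

On $B$ one has $m_1\ge c/(\sigma\sqrt\ell)$, and by \eqref{eq:mk} the ratio $\Gamma/m_1$ tends to zero with $\sigma$. Apply \eqref{eq:coords} with the controls $(a^N,p^N)$, looking at $\dot z-v\dot v$ in case (I) and at $\dot v$ in case (II). For small $\sigma$, every particle in $B$ has speed at least $\frac12m_1(|\zeta^N|-\delta/2)_+$. Therefore
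\[
  \int_0^T\av{|\dot X_j|^2}\,dt\ \ge\ \frac{c}{\sigma^2\ell}\int_E\varphi_N\,\bigl(|\zeta^N|-\delta/2\bigr)_+^2\,dt .
\]
By bounded convergence, $\varphi_N$ may be replaced by $\sigma^{3/2}$ in the limit. The remaining integrand is convex in $\zeta^N$, so its integral is weakly lower semicontinuous. Since $\zeta\ge\delta$ on $E$, the lower limit of the energy is at least $c\,\delta^2|E|\,\sigma^{-1/2}/\ell$. This is unbounded as $\sigma\to0$, a contradiction. \qed

% ------------------------------------------------------------
\subsection*{Proof of Theorem~\ref{thm:global} (Global Convergence)}

\noindent\textbf{Claim (i).}
Let $\psi(r)=r(1-e^{-r})$, so that $\psi(r)\ge r^2/(1+|r|)$. Since $e^{y_i}a_i=-r_ie^{-r_i}$,
\[
  \sum_i\psi(r_i)=\sum_ir_i+\sum_ie^{y_i}a_i .
\]
Every $\xi_i$ has last coordinate $1/\kappa$. Averaging the last coordinate of \eqref{eq:dyn} gives
\begin{equation}
  \kappa\av{\dot\theta_j^{(d+1)}}=\sum_ia_iZ_i=-\sum_ir_i ,
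  \label{eq:bias}
\end{equation}
and hence $|\sum_ir_i|\le\kappa\sqrt D$. Put $I=\int_0^TL\,dt$. Integrating and using \eqref{eq:pull},
\[
  \frac{2I}{1+\sqrt{2L(0)}}\le\kappa\int_0^T\sqrt D\,dt+o(1).
\]
By \eqref{eq:energy} and Fubini's theorem, $\int_0^T(1+t)D\,dt\le2L(0)+2I$. Cauchy--Schwarz then gives $(\int_0^T\sqrt D)^2\le2(L(0)+I)\log(1+T)$. So $\bar I=\limsup_NI$, which is finite, satisfies
\[
  \bar I^{\,2}\le Q\,(L_0+\bar I),\qquad Q=\tfrac12\kappa^2(1+\sqrt{2L_0})^2\log(1+T).
\]
It follows that $\bar I\le L_0+Q$. Finally $TL(T)\le I$, because $L$ is nonincreasing.

\medskip\noindent\textbf{Claim (ii).}
It suffices to show that $\lim_{t\to\infty}L(t)$ lies in a finite set that does not depend on $N$. Claim (i), with $T$ large, then puts the loss below the smallest positive element of that set for all large $N$.

Let $\mathcal M\subset[0,\infty)^n$ be the closure of $\{(e^{\theta\cdot\xi_i})_i:\theta\in\R^{d+1}\}$. It is a cone, since a change of bias multiplies all coordinates by the same factor. For $Z\in(0,\infty)^n$ put $\mathcal L(Z)=\frac12\sum_i(\log Z_i-y_i)^2$ and $a(Z)=-\nabla\mathcal L(Z)$. Let $\mathcal C$ be the set of $(m^1,\dots,m^n)\in\mathcal M^n$ for which $Z=\sum_lm^l$ has positive coordinates and
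\begin{equation}
  \sum_ia_i(Z)\,m_i^l\,\xi_i=0\qquad\text{for every }l .
  \label{eq:crit}
\end{equation}

The set $\mathcal C$ is definable in the real field with exponentiation, which is o-minimal \citep{wilkie1996}. In an o-minimal structure, a definable set can be partitioned into finitely many connected $C^1$ manifolds, compatibly with any finite family of definable sets \citep[Chapter~7]{dries1998}. Choose such a partition of $\mathcal C$ on whose pieces the supports $S_l=\{i:m_i^l>0\}$ are constant.

The vector $(\log m_i^l)_{i\in S_l}$ lies in the linear space $\{(\theta\cdot\xi_i)_{i\in S_l}\}$, since that space is closed. Every tangent vector to a piece thus has the form $\dot m_i^l=m_i^l\,\vartheta_l\cdot\xi_i$ for some vectors $\vartheta_l$. By \eqref{eq:crit}, the derivative of $\mathcal L(Z)$ in this direction is zero. Hence $\mathcal L(Z)$ takes finitely many values on $\mathcal C$.

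Now fix $N$. By \eqref{eq:energy}, there are times tending to infinity along which $D\to0$. The vectors $(e^{\theta_j(\ut)\cdot\xi_i}/N)_i$ are bounded, so along a subsequence they converge to points $m^j\in\mathcal M$. These satisfy \eqref{eq:crit} with $Z=\sum_{j\le N}m^j\in(0,\infty)^n$, and $\mathcal L(Z)=\lim_tL(t)$. By Carath\'eodory's theorem for cones, $Z$ is a nonnegative combination of at most $n$ of the $m^j$. Rescaling those vectors preserves \eqref{eq:crit} and, after padding with zeros, gives a point of $\mathcal C$ with the same $Z$. \qed

% ------------------------------------------------------------
\subsection*{Proof of Proposition~\ref{prop:bad} (Bad Basins)}

Work with $(W,b)$ at $\varepsilon=1$. The three functions $1,\cos\phi,\sin\phi$ and the products of $e^{\cos\phi}$ with $1,\cos\phi,\sin\phi,\cos2\phi,\sin2\phi$ are linearly independent. So there are eight points $x_i$ on the circle and $r^*\in\R^8$ such that $V(w)=\sum_ir_i^*e^{w\cdot x_i}$ satisfies
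\[
  V(0)=0,\quad\nabla V(0)=0,\qquad V(e_1)=1,\quad\nabla V(e_1)=0,\quad\nabla^2V(e_1)=I/2 .
\]
Take $y=-r^*$. Start neuron $1$ near $(0,\log N)$ and all others near $(e_1,-M)$, with $M$ large.

Each neuron moves along a positive multiple of $-(\nabla\tilde V(W_j),\tilde V(W_j))$, where $\tilde V(w)=\sum_i(r_i/Z_i)e^{w\cdot x_i}$. While the outputs are near $0$, the function $\tilde V$ is $C^1$-close to $V$ near $e_1$. Then $W_2,\dots,W_N$ cannot leave a small disc about $e_1$, and $b_2,\dots,b_N$ decrease.

While this holds, $(W_1,b_1-\log N)$ follows, after a constant change of time and up to an error $O(e^{-M})$, the least-squares gradient flow for an affine function. That problem is strongly convex with minimizer $0$, because $\sum_ir_i^*(x_i,1)=0$. So the outputs stay near $0$ forever, and $L$ stays near $|r^*|^2/2$. \qed

% ------------------------------------------------------------
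\subsection*{Proof of Theorem~\ref{thm:shock} (Instantaneous Condensation)}

\noindent\textbf{Claim (i).}
Fix $t\le1$. Put $\Lambda=\int_0^t\sum_i|a_i|\le Ct$ and $M_j=e^{|\theta_j(0)|}$. The averages $\av{M_j^4}$ are bounded. Call neuron $j$ \emph{calm} if $3M_j\Lambda\le1$. By \eqref{eq:dyn} and a continuity argument, a calm neuron moves by at most $3M_j\Lambda$ on $[0,t]$, and each $e^{\theta_j\cdot\xi_i}$ changes by at most $9M_j^2\Lambda$. By Markov's inequality, the other neurons form a fraction $O(\Lambda^4)$ and contribute $O(\Lambda)$ to each $Z_i(0)$. Hence
\begin{equation}
  Z_i(s)\ge Z_i(0)-C\Lambda\qquad(s\le t).
  \label{eq:lower}
\end{equation}

For a calm neuron, $\kappa$ times the displacement of the last coordinate is $\sum_ie^{\theta_j(0)\cdot\xi_i}U_i(t)+O(M_j^2\Lambda^2)$. By Cauchy--Schwarz, the other neurons contribute at most $C\Lambda^2(t\int_0^tD)^{1/2}=O(\Lambda^2)$ to the average displacement. Comparison with the integral of \eqref{eq:bias} gives
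\[
  \int_0^t\sum_ia_iZ_i\,ds=\sum_iZ_i(0)\,U_i(t)+O(\Lambda^2).
\]

Let $\hat y_i=\max\{f_i^0,y_i\}$ and $Y_i=e^{\hat y_i}\ge Z_i^0$. Since $Z_i(0)\to Z_i^0$, inequality \eqref{eq:pull} yields
\[
  \int_0^t\sum_ia_i(Y_i-Z_i)\,ds=\sum_i\bigl(Y_i-Z_i(0)\bigr)U_i(t)+O(\Lambda^2)\le C\Lambda^2+o(1).
\]
The integrand decomposes as
\[
  a_i(Y_i-Z_i)=\psi\bigl(f(x_i)-\hat y_i\bigr)+(\hat y_i-y_i)\,\frac{Z_i-Y_i}{Z_i}.
\]
If $y_i\ge f_i^0$, the last term is zero. Otherwise $Y_i=Z_i^0$, and by \eqref{eq:lower} the last term is at least $-C\Lambda-o(1)$. So $\int_0^t\sum_i\psi(f(x_i)-\hat y_i)\,ds\le Ct^2+o(1)$. The outputs are bounded, and claim (i) follows.

\medskip\noindent\textbf{Claim (ii).}
Now $\hat y=y$, and the same computation gives
\[
  \int_0^tL\le C\Lambda^2+o(1)\le C't\int_0^tL+o(1).
\]
For $t<1/C'$ this forces $\int_0^tL\to0$. By monotonicity, $L(t)\to0$ for every $t>0$. Choose $t_N\to0$ with $L(t_N)\to0$.

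Put $\Delta(t)=\av{|\theta_j(t)-\theta_j(0)|^2}^{1/2}\le\int_0^t\sqrt D$. Fix a nonzero smooth cutoff $0\le\chi\le1$ of compact support. Then $D\ge a^\top Ka$, where
\[
  K_{ik}=\xi_i\cdot\xi_k\,\bigl\langle\chi(\theta_j(\ut))\,e^{\theta_j(\ut)\cdot(\xi_i+\xi_k)}\bigr\rangle .
\]
With $\rho$ in place of the empirical law this matrix is positive definite, because distinct exponentials are linearly independent on open sets. Its entries are averages of bounded Lipschitz functions. So there are $\lambda,\Delta_0>0$ such that $D\ge\lambda L$ whenever $N$ is large and $\Delta(\ut)\le\Delta_0$. Until $\Delta$ reaches $\Delta_0$, \eqref{eq:energy} gives
\[
  \int_0^t\sqrt D\le\sqrt{2t_NL(0)}+4\sqrt{L(t_N)/\lambda}=o(1).
\]
Thus $\Delta_0$ is never reached and $\sup_t\Delta(t)\to0$. The path has finite length, and its limit interpolates because $\lambda\int L\le\int D<\infty$.

The neurons whose final displacement exceeds $\Delta(\infty)^{1/2}$ form a fraction at most $\Delta(\infty)=o(1)$. By Cauchy--Schwarz they contributed $o(1)$ to $Z_i(0)$. The remaining neurons therefore contribute $Z_i^0+o(1)$ to the final value $Z_i=e^{y_i}$. \qed

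% ------------------------------------------------------------
\subsection*{Proof of Theorem~\ref{thm:attention} (Trainable Values)}

Keep the notation $Z_i=\av{e^{\theta_j\cdot\xi_i}}$ and $Z_i^0=\lim_NZ_i(0)$. The gradient flow has the form required in Theorem~\ref{thm:constraint}, with
\[
  p_i^N=\frac{y_i-F(x_i)}{Z_i},\qquad a_i^N=-p_i^NF(x_i),\qquad
  a_i^N+y_i\,p_i^N=\frac{(F(x_i)-y_i)^2}{Z_i}\ge0 .
\]
The energy is at most the initial value of $\frac12\sum_i(F(x_i)-y_i)^2$, which is bounded in $N$. So the flow exists for all time, and the $F(x_i)$ stay bounded. Stop the system, by setting the controls to zero, at the first time that some $Z_i$ equals $Z_i^0/2$. The stopped controls are uniformly bounded.

By Theorem~\ref{thm:constraint}, any limit point has $p=0$ and $\int_0^Ta_i\le0$. The displayed inequality then gives $a_i\ge0$, so $a=0$. The stopped controls thus converge weak-$*$ to zero. By (S), the particles starting in any fixed ball move by $o(1)$ on $[0,T]$. Hence $\min_{t\le T}Z_i\ge Z_i^0-o(1)$, and for large $N$ the system is not stopped before $T$.

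The mean square of $\sup_{t\le T}|X_j(t)-X_j(0)|$ is at most $T$ times the energy. By Cauchy--Schwarz, the particles starting outside a large ball contribute arbitrarily little to its mean. This proves the first limit. For the second,
\[
  \int_0^T\frac{(F(x_i)-y_i)^2}{Z_i}\,dt=\int_0^T(a_i^N+y_i\,p_i^N)\,dt\to0,
\]
and $\Pi_i(t)\le e\,Z_i(0)/Z_i(t)$. \qed

% ------------------------------------------------------------
\subsection*{Proof of Theorem~\ref{thm:selection} (Selection)}

Here constants depend only on $\beta,y_-,y_+$, and estimates are uniform in $i$ and $j$. Put $A=\beta\sqrt{2\log N}$, $Z^0=e^{\beta^2/2}$, $z_{ji}=\theta_j\cdot\xi_i$ and $z^0_{ji}=z_{ji}(0)$. Note that $n=e^{o(A)}$ and $e^A=N^{o(1)}$. Call neuron $j$ \emph{hot at $i$} if $z^0_{ji}\ge0.9A$, and \emph{cold} if it is hot nowhere.

\medskip\noindent\textbf{Step 1: initialization.}
With probability tending to one:
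\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item for every $i$, the largest $z^0_{ji}$ lies in $[0.99A,1.01A]$ and exceeds the second largest by at least $e^{-0.01A}$;
\item a neuron that is hot at $i$ has $z^0_{jk}\le0.5A$ for all $k\ne i$;
\item at most $N^{1/5}$ neurons are hot, and $Z_i(0)=Z^0+o(1)$ for all $i$.
\end{enumerate}

To see this, use $\Pr(z^0_{ji}\ge sA)=N^{-s^2+o(1)}$ for fixed $s>0$. With independence over $j$ and a union bound over $i$, it gives the range in (a). With Markov's inequality, it gives the count in (c). Chebyshev's inequality gives the rest of (c).

Given that the second largest value is $s\le1.01A$, the largest is a Gaussian conditioned to exceed $s$, whose density is $O(A)$. So the gap condition in (a) fails with probability $O(nAe^{-0.01A})+o(1)=o(1)$. A violation of (b) forces $0.9z^0_{ji}+0.5z^0_{jk}\ge1.06A$. This Gaussian has variance $(1.06+o(1))\beta^2$, so the event has probability $N^{-1.06+o(1)}$, and there are at most $Nn^2$ triples.

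Assume (a)--(c). The $j(i)$ are then distinct, $L(0)=(1+o(1))L_0\le Cn$, and Lemma~\ref{lem:energy} applies.

\medskip\noindent\textbf{Step 2: decoupling.}
Write $\theta_j(t)=\theta_j(0)+\sum_k\alpha_{jk}(t)\,\xi_k$, where $\dot\alpha_{jk}=a_k\,e^{z_{jk}(\ut)}$ and $\alpha_{jk}(0)=0$. Put $\Lambda(t)=\int_0^t\sum_k|a_k|$. Work on the maximal time interval on which
\begin{equation}
  \Lambda\le e^{-0.98A},\qquad
  z_{jk}\le0.91A\ \ (j\text{ cold}),\qquad
  z_{jk}\le0.51A\ \ (j\text{ hot at some }i\ne k).
  \label{eq:boot}
\end{equation}
Each bound will be shown to hold strictly, so that the interval is $[0,\infty)$.

A cold neuron moves by at most $e^{0.91A}\Lambda\le e^{-0.07A}$, so the second bound is strict. By (a) and (c), the cold neurons contribute $Z^0+o(1)$ to each $Z_i$. In particular $Z_i\ge Z^0/2$, and therefore $|a_i|\le C$.

Let $j$ be hot at $i$. Then $\sum_{k\ne i}|\alpha_{jk}|\le e^{-0.47A}$, so
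\begin{equation}
  \theta_j(t)=\theta_j(0)+\alpha_{ji}(t)\,\xi_i+O(e^{-0.47A}).
  \label{eq:line}
\end{equation}
Also $|z_{ji}(t)-z_{ji}(\ut)|\le\min\{1,|\dot\theta_j|/N\}$. It follows that
\[
  \frac{d}{dt}\,e^{-z^0_{ji}-\alpha_{ji}}=-a_i\Bigl(1+O\bigl(e^{-0.47A}+|\dot\theta_j|/N\bigr)\Bigr).
\]
By Cauchy--Schwarz and \eqref{eq:energy},
\[
  \frac1N\int|a_i|\,|\dot\theta_j|\le\frac1N\,(C\Lambda)^{1/2}\bigl(2NL(0)\bigr)^{1/2}\le C\sqrt{n/N}.
\]
Integration gives the approximate conservation law
\begin{equation}
  e^{-z^0_{ji}-\alpha_{ji}(t)}=e^{-z^0_{ji}}-U_i(t)+O(e^{-1.45A}).
  \label{eq:cons}
\end{equation}

Since $|U_i|\le\Lambda$ and $z^0_{ji}\le1.01A$, this implies $\alpha_{ji}\ge-A$. On the other hand, $\alpha_{ji}$ increases only when $Z_i<e^{y_i}$, and then $z_{ji}(\ut)\le\log N+y_+$. A single step changes $z_{ji}$ by at most $1$, so \eqref{eq:line} gives $z_{ji}\le\log N+C$ throughout. Thus $|\alpha_{ji}|\le2\log N$. By \eqref{eq:incoherent}, \eqref{eq:line} and (b), $z_{jk}\le0.5A+o(A)$ for $k\ne i$. The third bound in \eqref{eq:boot} is strict.

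\medskip\noindent\textbf{Step 3: only the leader condenses.}
The left side of \eqref{eq:cons} is positive. Taking $j=j(i)$ gives
\begin{equation}
  U_i(t)\le e^{-z^0_{j(i),i}}+O(e^{-1.45A})\le2e^{-0.99A}.
  \label{eq:Ubound}
\end{equation}
For any other neuron that is hot at $i$, \eqref{eq:cons} and the gap in (a) then give
\[
  e^{-z^0_{ji}-\alpha_{ji}}\ge e^{-z^0_{ji}}-e^{-z^0_{j(i),i}}-O(e^{-1.45A})\ge e^{-1.02A}-O(e^{-1.45A})\ge e^{-1.03A}.
\]
Such a neuron has $|\alpha_{ji}|\le A$. All hot neurons other than $j(i)$ together contribute at most $CN^{-4/5}e^{1.03A}=o(1)$ to $Z_i$. With $s_i=e^{z_{j(i),i}}/N\le C$, it follows that
\begin{equation}
  Z_i(t)=Z^0+s_i(\ut)+o(1).
  \label{eq:Zs}
\end{equation}
In particular $Z_i\asymp1$ and $|a|^2\asymp L$.

\medskip\noindent\textbf{Step 4: convergence.}
Put $c_0=(e^{y_-}-Z^0)/2$. By \eqref{eq:Zs}, $a_i\ge c$ whenever $s_i(\ut)\le c_0$. By \eqref{eq:Ubound}, each $s_i(\ut)$ must therefore exceed $c_0$ before time $T_1=Ce^{-0.99A}$, provided the interval lasts that long. Up to $T_1$ one has $\Lambda\le CnT_1=o(e^{-0.98A})$, so it does.

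Once $s_i$ has exceeded $c_0$, it stays above a constant $c_1>0$. This holds because $\log s_i-\alpha_{j(i),i}$ is constant up to $o(1)$, the coefficient $\alpha_{j(i),i}$ increases whenever $s_i(\ut)\le c_0$, and one step changes $\log s_i$ by at most $1$. For $t\ge T_1$, consequently,
\[
  |\dot\theta_{j(i)}|\ge c_1N|a_i|-e^{0.51A}\sum_k|a_k| .
\]
The triangle inequality in $\ell^2$ over $i$, with $ne^{0.51A}=o(N)$, gives $D\ge cNL$. By \eqref{eq:energy},
\[
  \Lambda(t)-\Lambda(T_1)\le C\sqrt n\int_{T_1}^t\sqrt L\le\frac{C\sqrt n}{N}\int_{T_1}^t\frac{D}{\sqrt L}\le\frac{Cn}{N}.
\]
So the first bound in \eqref{eq:boot} is strict, and \eqref{eq:boot} holds for all time.

Since $\int\sqrt L<\infty$, the loss tends to zero. Since $\Lambda(\infty)<\infty$ and all logits are bounded above, the parameters converge. By \eqref{eq:Zs}, $s_i(\infty)=e^{y_i}-Z^0+o(1)$. Together with \eqref{eq:line} and Steps 2 and 3, this proves the statements about displacements.

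\medskip\noindent\textbf{Step 5: a test input.}
Let $\xi=\xi(x)$. With probability tending to one, $\max_j\theta_j(0)\cdot\xi\le1.01A$ and $\av{e^{\theta_j(0)\cdot\xi}}=Z^0+o(1)$. After training, the cold neurons then contribute $Z^0+o(1)$ to $e^{f(x)}$. The hot neurons other than the $j(i)$ contribute at most $CN^{-4/5}e^{2.01A}=o(1)$.

Let $\omega_i$ be the component of $\theta_{j(i)}(0)$ orthogonal to $\xi_i$, and put
\[
  \delta_i=1-\xi\cdot\xi_i=|x-x_i|^2/(2\kappa^2).
\]
The index $j(i)$ depends only on the components along $\xi_i$. So $\omega_i\cdot\xi$ is a centered Gaussian of variance at most $\beta^2\min\{1,2\delta_i\}$. By \eqref{eq:line}, neuron $j(i)$ contributes
\[
  N^{-\delta_i}\,s_i(\infty)^{1-\delta_i}\,e^{\omega_i\cdot\xi+o(1)} .
\]

By Markov's inequality, the indices with $\delta_i\ge1/4$ contribute $O_P(nN^{-1/4})=o_P(1)$ in total. Their terms in \eqref{eq:closed} are negligible as well. By near-orthogonality, at most one index has $\delta_i<1/4$. If it has $\delta_i\ge(\log N)^{-1/2}$, then both its contribution and its term in \eqref{eq:closed} are $o_P(1)$. Otherwise $\omega_i\cdot\xi=o_P(1)$, and its contribution is $(e^{y_i}-Z^0)N^{-\delta_i}+o_P(1)$. This proves \eqref{eq:closed}. \qed

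% ============================================================
\section{Discussion and Limitations}
\label{app:discussion}

\paragraph{Width.}
Theorems~\ref{thm:global}, \ref{thm:shock} and~\ref{thm:attention} rely on compactness and give no explicit width. The geometry of the data, absent from the rate, enters through the width required. Theorem~\ref{thm:selection} applies at widths quasi-polynomial in $n$.

\paragraph{Selection for general data.}
The closed form \eqref{eq:closed} is proved only for nearly orthogonal inputs with labels above the initial output. For correlated inputs, a neuron that condenses at one example can become the leader at another, and the selected interpolant is not identified here. For the readout \eqref{eq:attn}, convergence of the loss to zero is not claimed.

\paragraph{Scope.}
The results concern one layer, full-batch training and the $1/N$ normalization of \eqref{eq:layer}. Some condition on the inputs is necessary for Theorem~\ref{thm:global}, since $f$ is convex in $x$. The proofs use the unbounded support of the initialization. Whether a truncated initialization or a different optimizer restores generalization in the regime of Corollary~\ref{cor:nolearn} remains open.

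\end{document}
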